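\documentclass[11pt]{article}
\usepackage[height=22cm,width=17cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\mult}{\operatorname{mult}}

\begin{document}
\title{Latent Curves and the Identifiability of Finite Mixtures of Product Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which finite mixtures of finite product measures are identifiable. With $K$ components, $O(\log K)$ observed variables suffice for generic parameters, whereas $2K-1$ may be needed even if every variable distinguishes all components. We show that, up to a polylogarithmic factor, there is only one obstruction: many components lie along an algebraic curve on which the variables are functions of low degree. We measure this obstruction by a separation index $\sigma$. A model is not identifiable if $\sigma<1/2$, and it is identifiable if $\sigma\ge\omega(K)$, where $\omega(K)=O(\log^4K\log\log K)$. Nothing is assumed about the parameters, the number of variables or the number of states, and $\omega(K)$ cannot be replaced by $o(\log K)$. The index also determines, up to the same factor, how many randomly chosen variables are needed to identify a given model. The proof rests on an isoperimetric inequality for subspaces of $\C^K$ under coordinatewise multiplication.
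\end{abstract}

\section{Introduction}

Data collected from several unlabeled subpopulations are commonly described by a mixture of product measures
\[
\sum_{k=1}^K w_k\,\mathbf f_{k1}\otimes\mathbf f_{k2}\otimes\cdots\otimes\mathbf f_{kL},
\]
in which $L$ variables, each with $M$ states, are independent within each of $K$ components. Population genetics is a standard application \cite{PSD}. The parameters can be estimated only if the model is identifiable, that is, if the mixture determines them up to the order of the components.

Two very different answers are known to the question of how many variables this takes. Allman, Matias and Rhodes \cite{AMR} deduced from Kruskal's theorem \cite{Kru} that $2\lceil\log_MK\rceil+1$ variables suffice for generic parameters. Tahmasebi, Motahari and Maddah-Ali \cite{TMM} pointed out that the parameters met in applications are often not generic, and asked how identifiability depends on the extent to which the variables separate the components. They proved that $2K-1$ strongly separable or $2K$ weakly separable variables suffice, and that $2K-2$ may not. Thus variables that are all separable can differ exponentially in their worth, and counting them does not reveal which case one is in.

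Later work has refined the worst-case answer. Lovitz and Petrov \cite{LP} generalized Kruskal's criterion; see also \cite{LL} for sharp bounds on minimal dependencies among product tensors. Gordon and Schulman \cite{GS} gave a combinatorial condition for the components to be linearly independent, and Gordon et al.\ \cite{GJMRS} obtained nearly optimal sample complexity with $2K-1$ separated variables. For fixed $M$, these criteria need a number of variables linear in $K$. One can go further by merging variables into blocks and computing the ranks of the blocks \cite{AMR,LP}. This certifies a given model, but it does not say which property of the variables makes those ranks small.

In this paper we identify that property. In the counterexample of \cite{TMM}, all frequencies are affine functions of a single number attached to each component. The discrete classes are then points on a continuous latent trait, as they are in the Rasch model \cite{LCG}. More generally, we let the trait range over an algebraic curve, and we charge each variable the degree of a rational map that reproduces its frequencies, plus the number of points at which the map is wrong. The least total charge per point is the \emph{separation index} $\sigma$.

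It is easy to see that a small index destroys identifiability. Our main result is the converse: \emph{every} model with index at least $\omega(K)=O(\log^4K\log\log K)$ is identifiable. Up to polylogarithmic factors, this one criterion contains the generic threshold, the worst-case threshold and every case between them. A second theorem gives a more concrete form. In every non-identifiable model, some $n\ge2$ components lie on one curve along which the $L$ variables have total degree and total error at most $nK^{o(1)}$, however large $L$ is.

The closest structural results that we know concern Cayley--Bacharach sets in projective space, which correspond to identically distributed variables. Such sets lie on curves of low degree when they are planar and $K$ is at most of order $L^2$ \cite{LoPi}, or when $K$ is a bounded multiple of $L$ and $L$ is large \cite{Pic,Ban}. Our index is a variant of the multipoint Seshadri constant. Demailly's criterion \cite{Dem} relates that constant to interpolation, but it loses a factor equal to the dimension of the ambient space. Here that dimension is $L(M-1)$, while $\sigma\le L$, so the criterion cannot be applied directly.

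The proof reduces the dimension to $\log_2K$. If the model is not identifiable, some subspace of $\C^K$ is almost invariant under multiplication by the variables. We show that the variables are then, apart from few errors, rational functions of at most $\log_2K$ basic functions. Demailly's criterion gives a curve for the basic functions, and the rational expressions carry all variables to it. Three borrowed ideas are used along the way: Petridis's proof of Pl\"unnecke's inequality \cite{Pet}, linearized in \cite{Lec,BL}; maximal dissociated sequences, as in inverse Littlewood--Offord theory \cite{TV}; and the recursive removal of sparse cuts \cite{KVV}.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:main} states the results. Sections~\ref{sec:one} and~\ref{sec:two} prove the two main theorems, and the appendices prove the lemmas.

\medskip\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. For a finite set $Z$, the algebra of functions on $Z$ is $\C^Z$. The indicator of $Y\subseteq Z$ is $1_Y$, and $\|g\|_0$ is the size of the support of $g$. For subspaces $U,V$ of an algebra, $UV$ is the span of all products $uv$. A polynomial has multidegree at most $\mathbf t=(t_1,\dots,t_r)$ if its degree in the $i$th variable is at most $t_i$ for every $i$. Throughout,
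\[
\Lambda=\lceil\log_2K\rceil+1,\qquad H=1+\ln\Lambda,\qquad \omega(K)=2^{15}\Lambda^4H .
\]

\section{Problem Statement}\label{sec:problem}

Let $K\ge2$. The parameter $\theta$ of a mixture model consists of positive weights $w_1,\dots,w_K$ with sum one and of probability vectors $\mathbf f_{k\ell}=(f_{k\ell m})_{m\in[M]}$, for $k\in[K]$ and $\ell\in[L]$. Its $k$th \emph{component} is $\mathbf p_k=\bigotimes_\ell\mathbf f_{k\ell}$, and its mixture distribution is $\sum_kw_k\mathbf p_k$. For $I\subseteq[L]$, the model that retains only the variables in $I$ is denoted by $\theta_I$.

\begin{definition}
The model $\theta$ is \emph{identifiable} if every model with $K$ components and the same mixture distribution, zero weights being allowed, is obtained from $\theta$ by permuting the components.
\end{definition}

We next describe how components are placed along a latent trait.

\begin{definition}
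A \emph{latent curve} $\Gamma$ is a smooth irreducible complex projective curve $C$ together with a nonempty finite set $Q\subset C$ of \emph{visits}. Each visit $q$ has a \emph{label} $k(q)\in[K]$ and a positive integer \emph{order} $\mu(q)$. The \emph{mass} of $Q'\subseteq Q$ is $\mu(Q')=\sum_{q\in Q'}\mu(q)$. We require that the visits with any one label have mass at most $\mu(Q)/2$. The latent curve is \emph{simple} if all orders equal one and all labels are distinct.
\end{definition}

The degree of a tuple of rational functions on $C$ is the degree of the smallest effective divisor that bounds the poles of all of them. For one function this is the usual degree, and constants have degree zero.

\begin{definition}
Let $g$ be a function of the labels. A rational function $x$ on $C$ \emph{fits} $g$ at the visit $q$ if $x-g(k(q))$ vanishes at $q$ to order at least $\mu(q)$. A \emph{response map} is a tuple $\varphi=(\varphi_1,\dots,\varphi_M)$ of rational functions with sum one. It fits variable $\ell$ at $q$ if each $\varphi_m$ fits $k\mapsto f_{k\ell m}$ at $q$. The \emph{cost} of variable $\ell$ on $\Gamma$ is
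\[
\cost_\ell(\Gamma)=\min_\varphi\Big(\deg\varphi+\mu\big(\{q\in Q:\varphi\text{ does not fit variable $\ell$ at }q\}\big)\Big).
\]
\end{definition}

\begin{remark}\label{rem:fit}
On a simple latent curve, fitting just means $\varphi(q)=\mathbf f_{k(q)\ell}$. In general, fitting at $q$ is preserved by sums, by products, and by quotients whose denominator is nonzero at $q$. A function that fits $0$ on a set of visits of mass greater than its degree is identically zero.
\end{remark}

\begin{definition}
The \emph{separation index} of $\theta$ is
\begin{equation}\label{eq:index}
\sigma(\theta)=\inf_\Gamma\ \frac1{\mu(Q)}\sum_{\ell=1}^L\cost_\ell(\Gamma),
\end{equation}
where the infimum is over all latent curves.
\end{definition}

\begin{remark}\label{rem:add}
The index does not depend on the weights. Constant response maps show that $\cost_\ell(\Gamma)\le\mu(Q)$. For disjoint $I$ and $J$ we have $\sigma(\theta_{I\cup J})\ge\sigma(\theta_I)+\sigma(\theta_J)$. Replacing every variable by $t$ conditionally independent copies multiplies the index by $t$.
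\end{remark}

\begin{remark}
Suppose that $\mathbf f_{1\ell},\dots,\mathbf f_{K\ell}$ are distinct, as they are for the separable variables of \cite{TMM}. A constant response map then fits at most half of the mass, and a map of degree $d\ge1$ fits mass at most $Kd$. So each such variable contributes at least $1/K$ to the index. In the counterexample of \cite{TMM} each contributes exactly $1/K$, because it has degree one on a line through all $K$ components.
\end{remark}

\section{Main Results}\label{sec:main}

Our first theorem says that the index decides identifiability up to the factor $2\omega(K)$.

\begin{theorem}[Identifiability in terms of the separation index]\label{thm:one}
Let $\theta$ be any mixture model with $K\ge2$ components.
\begin{enumerate}[(i)]
\item If $\sigma(\theta)\ge\omega(K)$, then $\theta$ is identifiable.
\item If $\sigma(\theta)<1/2$, then the components are linearly dependent and $\theta$ is not identifiable.
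\item If $I$ contains each variable independently with probability $p$, then
\[
1-6K^2\exp\Big(-2\Lambda\,\frac{p\,\sigma(\theta)}{\omega(K)}\Big)\ \le\ \Pr\big(\theta_I\text{ is identifiable}\big)\ \le\ 2p\,\sigma(\theta).
\]
\end{enumerate}
Moreover, for infinitely many $K$ there is a non-identifiable model with $M=2$ and $\sigma(\theta)\ge\frac1{80}\log_2(K-1)$.
\end{theorem}

\begin{remark}
By (iii), the number of randomly chosen variables needed to identify $\theta$ is $L/\sigma(\theta)$, up to a polylogarithmic factor in $K$. None of the bounds depends on $L$ or $M$.
\end{remark}

The theorem has consequences in which no curves appear. Here is one.

\begin{corollary}\label{cor}
Let $I_1,\dots,I_T$ be disjoint sets of variables. Suppose that the components of $\theta_{I_j}$ become linearly independent when each variable in $I_j$ is replaced by $t_j$ conditionally independent copies. If $\sum_j1/t_j\ge2\omega(K)$, then $\theta$ is identifiable.
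\end{corollary}

\begin{proof}
By (ii) and Remark~\ref{rem:add}, $\sigma(\theta_{I_j})\ge1/(2t_j)$. Hence $\sigma(\theta)\ge\omega(K)$, and (i) applies.
\end{proof}

\begin{remark}
A single separable variable has $t_j\le K-1$, and a block of $\lceil\log_MK\rceil$ generic variables has $t_j=1$. So the thresholds of \cite{TMM} and \cite{AMR} are, up to a factor $O(\omega(K))$, the two extreme cases of Corollary~\ref{cor}.
\end{remark}

The curves in \eqref{eq:index} may visit a component many times. The second theorem removes this possibility, at the price of a factor that is larger but still $K^{o(1)}$.

\begin{theorem}[Structure of non-identifiable models]\label{thm:two}
There is an absolute constant $c$ such that the following holds with $\omega_1(K)=\exp(c\,\Lambda^{2/3}H^{1/3})$. If $\theta$ is not identifiable, then some simple latent curve $\Gamma$, with $n\ge2$ visits, satisfies
\[
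\sum_{\ell=1}^L\cost_\ell(\Gamma)\le\omega_1(K)\,n .
\]
Conversely, if a simple latent curve with $n$ visits has $\sum_\ell\cost_\ell(\Gamma)\le n-2$, then $\theta$ is not identifiable.
\end{theorem}

\begin{remark}
Fix $\alpha,\varepsilon\in(0,1)$, and suppose that $L\ge K^\alpha$ separable variables fail to identify the model. Each has cost at least one, so the curve passes through $n\ge K^{\alpha-o(1)}$ components. All but $\varepsilon L$ of the variables are given on this one curve by maps of degree at most $nK^{-\alpha+o(1)}$. Each of these maps is exact on all but a fraction $K^{-\alpha+o(1)}$ of the $n$ components.
\end{remark}

\begin{remark}
We do not determine the best order of $\omega(K)$, which lies between $\log K$ and $\log^4K\log\log K$. The constants are not optimized, and the results do not replace the exact worst-case bound $2K-1$. They concern exact identifiability and give no bound on sample size.
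\end{remark}

\section{Proof of Theorem 1}\label{sec:one}

The proof has three parts. We first derive the sufficiency statements from an isoperimetric inequality. We then prove the inequality, and finally we prove the necessity statements.

\subsection{Proof of the sufficiency part of Theorem 1}

To treat both theorems at once, we isolate the property of curves that the argument needs.

\begin{definition}\label{def:complete}
Let $\Omega\ge2$. A family $\mathcal C$ of latent curves is \emph{$\Omega$-complete} if the following holds. Let $Z\subseteq[K]$, $0\le r<\Lambda$ and $g_1,\dots,g_r\in\C^Z$, and let $t_1,\dots,t_r\ge2\Omega$ be integers. Suppose that some element of $\C^Z$ is not a polynomial of multidegree at most $\mathbf t$ in $g_1,\dots,g_r$. Then there are $\Gamma\in\mathcal C$ with all labels in $Z$, and rational functions $x_i$ that fit $g_i$ at every visit, such that
\[
\sum_{i=1}^rt_i\deg x_i\le\Omega\,\mu(Q).
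\]
We write $\sigma_{\mathcal C}$ for the infimum in \eqref{eq:index} taken over $\mathcal C$.
\end{definition}

For an irreducible curve $C_0\subseteq(\PP^1)^r$, put $\mathbf t\cdot C_0=\sum_it_id_i$, where $d_i$ is the degree of the $i$th coordinate on the normalization of $C_0$. The sections of $\OO(\mathbf t)$ are the polynomials of multidegree at most $\mathbf t$. We say that $\mathbf t$ \emph{interpolates} on a finite set if these sections take arbitrary values on it. The next lemma is a form of Demailly's criterion \cite{Dem}.

\begin{lemma}\label{lem:dem}
Let $1\le r<\Lambda$, let $\mathbf t$ have positive integer entries, and let $S\subset(\PP^1)^r$ be finite. If $\mathbf t\cdot C_0\ge\Lambda\sum_{y\in S}\mult_yC_0$ for every irreducible curve $C_0$, then $\mathbf t$ interpolates on $S$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dem}.
\end{proof}

It follows that \emph{the family of all latent curves is $\Lambda$-complete}. Indeed, let $y_z=(g_1(z),\dots,g_r(z))$ for $z\in Z$. If $y_z=y_{z'}$ for some $z\ne z'$, which includes the case $r=0$, take $\PP^1$ with two visits of order one, labeled $z$ and $z'$, and take constant $x_i$.

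Otherwise Lemma~\ref{lem:dem} gives $C_0$ with $\mathbf t\cdot C_0<\Lambda\sum_z\mult_{y_z}C_0$. Let $C$ be its normalization, with coordinate functions $x_i$. Give each point $q$ above $y_z$ the label $z$ and the order $\min_i\operatorname{ord}_q(x_i-g_i(z))$. The label $z$ then has mass $\mult_{y_z}C_0$, so $\sum_it_i\deg x_i<\Lambda\mu(Q)$. Some $x_i$ is nonconstant, and each label has mass at most $\deg x_i<\Lambda\mu(Q)/t_i\le\mu(Q)/2$. So we have a latent curve, as required.

We now pass to linear algebra. Let $W_\ell\subseteq\C^{[K]}$ be the span of the functions $k\mapsto f_{k\ell m}$, $m\in[M]$. It contains $1$. We use the same symbol for its restriction to a subset of $[K]$. Put $W_I=\prod_{\ell\in I}W_\ell$, with $W_\emptyset=\C1$. Then $\dim W_I$ is the rank of the components of $\theta_I$.

\begin{definition}
For $Z\subseteq[K]$, a subspace $V\subseteq\C^Z$ and $g\in\C^Z$, let
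\[
\partial_V(g)=\dim(V+gV)-\dim V,\qquad \rho_\ell(V)=\max_{u\in W_\ell}\partial_V(u),\qquad B(V)=\sum_{\ell=1}^L\rho_\ell(V).
\]
\end{definition}

The following inequality is the core of the paper. It says that a subspace which is moved by any function at all must be moved by the observed variables.

\begin{theorem}[Isoperimetric inequality]\label{thm:iso}
Let $\mathcal C$ be $\Omega$-complete, and put $\gamma=\sigma_{\mathcal C}/(2400\,\Omega\Lambda^2H)$. Then $B(V)\ge\gamma\,\partial_V(g)$ for every subspace $V\subseteq\C^{[K]}$ and every $g\in\C^{[K]}$.
\end{theorem}

Assume Theorem~\ref{thm:iso} for now. Let $J=\lceil\log_2K\rceil$, and let $b_1(k),\dots,b_J(k)$ be the binary digits of $k-1$. For $0\le j\le J$ put
\[
A_j=\prod_{i\le j}\operatorname{span}(1,b_i),\qquad c_j(I)=K-\dim(W_IA_j).
\]
Then $A_0=\C1$ and $A_J=\C^{[K]}$, so $c_J=0$. For $j<J$ and $V=W_IA_j$ we have
\begin{equation}\label{eq:influence}
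\partial_V(b_{j+1})=c_j(I)-c_{j+1}(I),\qquad \rho_\ell(V)\le c_j(I\setminus\{\ell\})-c_j(I\cup\{\ell\}).
\end{equation}
To check the inequality, let $u\in W_\ell$. If $\ell\notin I$, then $V+uV\subseteq VW_\ell$. If $\ell\in I$, then $u$ maps the subspace $V_0=W_{I\setminus\{\ell\}}A_j$ of $V$ into $V$, so $\partial_V(u)\le\dim V-\dim V_0$.

Let $I_s$ contain each variable independently with probability $s$, and let $\bar c_j(s)=\mathbb E\,c_j(I_s)$. Differentiating and using \eqref{eq:influence} and Theorem~\ref{thm:iso}, we get
\[
-\bar c_j'(s)=\sum_\ell\mathbb E\big[c_j(I_s\setminus\{\ell\})-c_j(I_s\cup\{\ell\})\big]\ge\gamma\big(\bar c_j(s)-\bar c_{j+1}(s)\big).
\]
Let $\Psi=\sum_{j<J}2^j\bar c_j$. Since $\sum_{j<J}2^j\bar c_{j+1}\le\Psi/2$, we obtain $\Psi'\le-\gamma\Psi/2$. Also $\Psi(0)\le2^JK\le2K^2$. Therefore
\[
\Pr(\dim W_{I_s}<K)\le\bar c_0(s)\le2K^2e^{-\gamma s/2}.
\]

Now put each element of $I_p$ into one of three blocks, uniformly and independently. Each block is distributed as $I_{p/3}$. We use the following case of Kruskal's theorem \cite{Kru}. If $K\ge2$ and each of the families $(\mathbf a_k),(\mathbf b_k),(\mathbf c_k)$ of $K$ vectors is linearly independent, then every expression of $\sum_k\mathbf a_k\otimes\mathbf b_k\otimes\mathbf c_k$ as a sum of at most $K$ product tensors has the same terms, up to order. So if all three blocks have rank $K$, the mixture determines the weighted components. Their total masses and marginals then determine the parameters. We conclude that
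\begin{equation}\label{eq:prob}
\Pr\big(\theta_{I_p}\text{ is not identifiable}\big)\le6K^2e^{-\gamma p/6}\le6K^2\exp\Big(-\frac{p\,\sigma_{\mathcal C}}{2^{14}\,\Omega\Lambda^2H}\Big).
\end{equation}
Since $6K^2e^{-2\Lambda}<1$, the case $p=1$ gives
\begin{equation}\label{eq:suff}
\sigma_{\mathcal C}\ge2^{15}\,\Omega\Lambda^3H\quad\Longrightarrow\quad\theta\text{ is identifiable}.
\end{equation}
For the family of all latent curves and $\Omega=\Lambda$, these statements are the lower bound in (iii) and part (i).

\subsection{Proof of Theorem 3}

Call a subspace $V\subseteq\C^Z$ \emph{well connected} if
\[
\partial_V(1_Y)\ge\frac{\min(|Y|,|Z\setminus Y|)}{8\Lambda}\qquad\text{for all }Y\subseteq Z .
\]
We need three lemmas. The first reduces the theorem to well connected subspaces.

\begin{lemma}\label{lem:cut}
Let $\gamma\ge0$. Suppose that $B(V)\ge2\gamma|Z|$ whenever $Z\subseteq[K]$, $|Z|\ge2$ and $V\subseteq\C^Z$ is well connected. Then $B(V)\ge\gamma\,\partial_V(g)$ for all $V\subseteq\C^{[K]}$ and all $g$.
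\end{lemma}
\begin{proof}
See Appendix~\ref{app:cut}.
\end{proof}

The second bounds the effect of a polynomial by its degree, regardless of how many terms it has.

\begin{lemma}\label{lem:plu}
Let $V\subseteq\C^Z$ be a subspace and let $r\le\Lambda$. If $h\in\C^Z$ is a polynomial of multidegree at most $\mathbf t$ in $g_1,\dots,g_r\in\C^Z$, then
\[
\partial_V(1_{\operatorname{supp}h})\le\partial_V(h)\le2H\sum_{i=1}^rt_i\,\partial_V(g_i).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:plu}.
\end{proof}

The third is the reason that no bound depends on $M$.

\begin{lemma}\label{lem:poles}
Let $\Gamma$ have labels in $Z$, let $D\ge0$, and let $Q'\subseteq Q$ satisfy $\mu(Q')>6D$. Suppose that every $u$ in a nonempty Zariski open subset of $W_\ell\subseteq\C^Z$ is fitted on $Q'$ by a rational function of degree at most $D$. Then a response map of degree at most $D$ fits variable $\ell$ on $Q'$.
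\end{lemma}
\begin{proof}
See Appendix~\ref{app:poles}.
\end{proof}

Fix $Z\subseteq[K]$ with $n=|Z|\ge2$ and a well connected $V\subseteq\C^Z$. We drop $V$ from the notation $\partial_V$, $\rho_\ell(V)$ and $B(V)$. By Lemma~\ref{lem:cut}, it suffices to prove $B\ge2\gamma n$. We do so by constructing a latent curve of small cost. Put
\[
\eta=16\Lambda H,\qquad\tau=\frac n{12\eta\Lambda},\qquad\rho^*=\frac\tau{2\Omega}.
\]
Since $V$ is well connected, every $h$ as in Lemma~\ref{lem:plu} satisfies
\begin{equation}\label{eq:dich}
\min\big(\|h\|_0,\ n-\|h\|_0\big)\le\eta\sum_it_i\,\partial(g_i).
\end{equation}
Thus a polynomial of low degree vanishes either almost everywhere or almost nowhere on $Z$.

\medskip\noindent\emph{Step one: the basic functions.}
Call a sequence $g_1,\dots,g_r$ in $\C^Z$ \emph{free} if $\|P(g_1,\dots,g_r)\|_0>n/2$ for every nonzero multilinear polynomial $P$. The $2^r$ multilinear monomials in a free sequence are linearly independent, so $r\le\log_2n<\Lambda$.

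Start from the empty sequence, which is free. As long as some $g\in\C^Z$ with $\partial(g)\le\rho^*$ can be appended without destroying freeness, append such a $g$ with the least value of $\partial(g)$. Let $g_1,\dots,g_r$ be the final sequence, and put $\delta_i=\partial(g_i)$. Subsequences of a free sequence are free, so $\delta_1\le\dots\le\delta_r\le\rho^*$. Also $\delta_i>0$. Otherwise \eqref{eq:dich}, applied to $g_i-g_i(z)$ for any $z\in Z$, would show that $g_i$ is constant, contrary to freeness.

\medskip\noindent\emph{Step two: rational expressions for the variables.}
Call variable $\ell$ \emph{light} if $\rho_\ell\le\rho^*$. For a light variable, let $r_\ell$ be the number of indices $i$ with $\delta_i\le\rho_\ell$, and write $\mathbf g=(g_1,\dots,g_{r_\ell})$.

Let $u\in W_\ell$. The sequence $(\mathbf g,u)$ is not free, because otherwise the construction would have continued with $\delta_{r_\ell+1}\le\partial(u)\le\rho_\ell$. So there are multilinear polynomials $a,b$, not both zero, with $\|a(\mathbf g)-b(\mathbf g)u\|_0\le n/2$. Freeness of $\mathbf g$ forces $b\ne0$, and hence $\|b(\mathbf g)\|_0>n/2$. By \eqref{eq:dich}, the support of $a(\mathbf g)-b(\mathbf g)u$ and the zero set of $b(\mathbf g)$ each have at most $\eta\Lambda\rho_\ell$ elements. Thus there is $E\subseteq Z$ with $|E|\le2\eta\Lambda\rho_\ell$ such that
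\begin{equation}\label{eq:rational}
b(\mathbf g(z))\ne0\quad\text{and}\quad u(z)=\frac{a(\mathbf g(z))}{b(\mathbf g(z))}\qquad\text{for all }z\in Z\setminus E .
\end{equation}

For fixed $E$, the set of $u\in W_\ell$ that satisfy \eqref{eq:rational} for some multilinear $a,b$ is constructible, by Chevalley's theorem. The finitely many such sets with $|E|\le2\eta\Lambda\rho_\ell$ cover $W_\ell$. So one of them contains a nonempty Zariski open set $O_\ell$. Let $E_\ell$ be the corresponding set $E$.

\medskip\noindent\emph{Step three: the curve.}
Let $e(z)$ be the number of light variables with $z\in E_\ell$. Then $\sum_ze(z)\le2\eta\Lambda B$, so the set
\[
Z'=\{z\in Z:\ e(z)\le4\eta\Lambda B/n\}
\]
has more than $n/2$ elements. In particular $|Z'|\ge2$, and $Z'$ splits into two parts that each have at least $|Z'|/3>n/6$ elements.

Let $t_i=\lceil\tau/\delta_i\rceil$. Since $\tau/\delta_i\ge2\Omega$, we have $2\Omega\le t_i\le2\tau/\delta_i$. Therefore $\eta\sum_it_i\delta_i\le2\eta\Lambda\tau=n/6$. By \eqref{eq:dich}, no polynomial of multidegree at most $\mathbf t$ in $g_1,\dots,g_r$ equals $0$ on one part of $Z'$ and $1$ on the other.

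Since $\mathcal C$ is $\Omega$-complete, there are $\Gamma\in\mathcal C$ with labels in $Z'$ and functions $x_i$ that fit $g_i$ at every visit, such that, with $N=\mu(Q)$,
\begin{equation}\label{eq:degrees}
\sum_{i=1}^r\frac{\deg x_i}{\delta_i}\le\frac{\Omega N}\tau .
\end{equation}

\medskip\noindent\emph{Step four: its cost.}
A variable that is not light has $\cost_\ell(\Gamma)\le N\le2\Omega N\rho_\ell/\tau$. For a light variable, let $Q_\ell$ be the set of visits whose labels lie outside $E_\ell$, and let $D_\ell=\sum_{i\le r_\ell}\deg x_i$. By \eqref{eq:degrees}, $D_\ell\le\Omega N\rho_\ell/\tau$. We claim that
\[
\cost_\ell(\Gamma)\le6D_\ell+\mu(Q\setminus Q_\ell).
\]
If $\mu(Q_\ell)\le6D_\ell$, this follows from $\cost_\ell(\Gamma)\le N$. Otherwise, let $u\in O_\ell$ and take $a,b$ as in \eqref{eq:rational}. The function $a(x_1,\dots,x_{r_\ell})/b(x_1,\dots,x_{r_\ell})$ fits $u$ on $Q_\ell$. The poles of its numerator and denominator are bounded by the sum of the polar divisors of $x_1,\dots,x_{r_\ell}$, so its degree is at most $D_\ell$. Lemma~\ref{lem:poles} now gives the claim.

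All labels lie in $Z'$, so
\[
\sum_{\ell\text{ light}}\mu(Q\setminus Q_\ell)=\sum_{q\in Q}\mu(q)\,e(k(q))\le\frac{4\eta\Lambda BN}n .
\]
Summing the costs and using $\Omega\ge2$, we find
\[
\sigma_{\mathcal C}\le\frac{6\Omega B}\tau+\frac{4\eta\Lambda B}n=(72\Omega+4)\,\eta\Lambda\,\frac Bn\le1200\,\Omega\Lambda^2H\,\frac Bn .
\]
This is $B\ge2\gamma n$, and Theorem~\ref{thm:iso} is proved. \qed

\subsection{Proof of the necessity part of Theorem 1}\label{sec:nec}

First note that linearly dependent components rule out identifiability. A nonzero real relation $\sum_k\lambda_k\mathbf p_k=0$ has $\sum_k\lambda_k=0$. So the weights $w_k+\varepsilon\lambda_k$ give the same mixture for all small $\varepsilon$, and only finitely many of these models are permutations of $\theta$.

To prove (ii), choose $\Gamma$ of mass $N$ with total cost less than $N/2$, and choose optimal response maps $\varphi^{(\ell)}$. Let $d$ be the sum of their degrees, and let $e$ be the sum of the masses that they fail to fit. Then $d+e<N/2$. The set $Q'$ of visits at which all the maps fit has
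\[
\mu(Q')\ge N-e>\max(2d,\,N/2).
\]
In particular, the set $Y$ of its labels has at least two elements. If $d=0$, the components indexed by $Y$ coincide, and we are done.

Otherwise, let $R$ be the span of the products $\prod_\ell\varphi^{(\ell)}_{m_\ell}$. Their poles are bounded by one divisor of degree $d$. The space $R$ contains $1$ and a nonconstant function. Hence $R\subsetneq RR$, since a finite-dimensional space cannot contain all powers of a nonconstant function. Every element of $RR$ has degree at most $2d$ and fits some element of $\C^Y$ on $Q'$. The resulting linear map $RR\to\C^Y$ is injective by Remark~\ref{rem:fit}. It takes $R$ onto the restriction of $W_{[L]}$ to $Y$, which is therefore a proper subspace of $\C^Y$. So the components indexed by $Y$ are linearly dependent.

For the upper bound in (iii), evaluating $\theta_I$ on a fixed latent curve and taking the infimum shows that $\mathbb E\,\sigma(\theta_I)\le p\,\sigma(\theta)$. The bound follows from (ii) and Markov's inequality.

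It remains to construct the examples. A Hamming ball of radius $L/10$ in $\{\frac14,\frac12,\frac34\}^L$ has at most $2^{0.57L}$ elements, and $3^L2^{-0.57L}>2^L$. So we can greedily choose $K=2^L+1$ words at pairwise distances greater than $L/10$. Use them as the success probabilities of $L$ binary variables. Since $K>2^L$, the components are linearly dependent.

Let $\Gamma$ be any latent curve, of mass $N$. In coordinate $\ell$, let $y_\ell$ be the value that carries the largest mass, and let $e_\ell\le2N/3$ be the remaining mass. A constant response map costs at least $e_\ell$. A map of degree $d\ge1$ fits mass at most $3d$, so it costs at least $N/3$. Hence $\cost_\ell(\Gamma)\ge e_\ell/2$. At most one of the words is within distance $L/20$ of $(y_\ell)_\ell$, and its label has mass at most $N/2$. Thus $\sum_\ell e_\ell\ge NL/40$, and $\sigma(\theta)\ge L/80$. This completes the proof of Theorem~\ref{thm:one}. \qed

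\section{Proof of Theorem 2}\label{sec:two}

We begin with the converse statement. Define $d,e,Y$ and $R$ from optimal response maps as in Section~\ref{sec:nec}. Then $|Y|\ge n-e\ge d+2$. The components indexed by $Y$ have rank at most $\dim R\le d+1$, so they are linearly dependent.

For the direct statement, put
\[
\nu=1+\big\lceil(\Lambda/H)^{1/3}\big\rceil,\qquad\Omega=(6\Lambda^{\nu+1})^\nu\,\lceil K^{1/\nu}\rceil .
\]
Then $\ln(2^{15}\Omega\Lambda^3H)=O(\nu^2H+\Lambda/\nu)=O(\Lambda^{2/3}H^{1/3})$. By \eqref{eq:suff}, it suffices to show that the simple latent curves form an $\Omega$-complete family.

Take data as in Definition~\ref{def:complete}. If two of the points $y_z=(g_1(z),\dots,g_r(z))$ coincide, the curve with two visits used earlier is simple. So assume that they form a set $S$ of $|Z|\le K$ distinct points in $X=(\PP^1)^r$. We will find an irreducible curve $C_1\subseteq X$ with
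\begin{equation}\label{eq:simple}
\mathbf t\cdot C_1\le\Omega\,|C_1\cap S| .
\end{equation}
Since $\mathbf t\cdot C_1\ge2\Omega$, such a curve contains at least two points of $S$. Its normalization, with one visit above each of these points, is the required simple latent curve.

Increasing $\mathbf t$ only strengthens \eqref{eq:simple}. After doubling $\mathbf t$ a suitable number of times, we may therefore assume that $2\mathbf t$ interpolates on $S$ and $\mathbf t$ does not.

\medskip\noindent\emph{Step one: a subvariety that persists at two scales.}
Let $s_i=\lfloor t_i/\Lambda^{\nu+1}\rfloor$, so that $s_i\ge K^{1/\nu}$ and $t_i\le2\Lambda^{\nu+1}s_i$. Lemma~\ref{lem:dem} gives an irreducible curve $C_0$ with $\Lambda^\nu\mathbf s\cdot C_0<\sum_{y\in S}\mult_yC_0$. Put $S_0=S\cap C_0$, which is nonempty.

For $0\le j\le\nu$, let $X_j$ be the common zero set of the sections of $\OO(\Lambda^j\mathbf s)$ that vanish on $S_0$. Each such section vanishes on $C_0$, by counting zeros. Thus $C_0\subseteq X_\nu\subseteq\dots\subseteq X_0$. Choose irreducible components $Y_j$ of $X_j$ with $C_0\subseteq Y_\nu\subseteq\dots\subseteq Y_0$. A section of $\OO(\Lambda^j\mathbf s)$ that vanishes on $S_0$ vanishes on $Y_j$, so
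\begin{equation}\label{eq:hilb}
\dim\big(H^0(X,\OO(\Lambda^j\mathbf s))|_{Y_j}\big)\le|S_0|\le K .
\end{equation}
If $\dim Y_0\ge\nu$, then $\nu$ of the coordinates would be algebraically independent on $Y_0$. They would give more than $K$ independent monomials of multidegree at most $\mathbf s$, contrary to \eqref{eq:hilb}. So all the dimensions lie between $1$ and $\nu-1$, and $Y_j=Y_{j+1}$ for some $j<\nu$. Call this variety $Y$, let $e$ be its dimension, and put $\mathbf v=\Lambda^j\mathbf s$.

\medskip\noindent\emph{Step two: its degree.}
Write $\deg_{\mathbf v}Y$ for the degree of $Y$ with respect to $\OO(\mathbf v)$. We bound it by interpolating on a general linear section, in the spirit of \cite{CP}. By Bertini's theorem, $e$ general sections of $\OO(\mathbf v)$ cut $Y$ in a set $S_1$ of exactly $\deg_{\mathbf v}Y$ points, none of which lies on another component of $X_j$.

These sections, together with those defining $X_j$, have a common zero set in which every point of $S_1$ is isolated. So for any irreducible curve $C'$ that meets $S_1$, some section of $\OO(\mathbf v)$ vanishes on $S_1$ but not on $C'$. This gives $\mathbf v\cdot C'\ge\sum_{y\in S_1}\mult_yC'$. By Lemma~\ref{lem:dem}, $\Lambda\mathbf v$ interpolates on $S_1$. Since $S_1\subseteq Y_{j+1}$, inequality \eqref{eq:hilb} yields $\deg_{\mathbf v}Y\le|S_0|$. As $3t_i\le6\Lambda^{\nu+1}v_i$ for all $i$, we obtain
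\begin{equation}\label{eq:degY}
\deg_{3\mathbf t}Y\le(6\Lambda^{\nu+1})^e\,|S_0|\le\Omega\,|S_0| .
\end{equation}

\medskip\noindent\emph{Step three: cutting down to a curve.}
We claim that the sections of $\OO(3\mathbf t)$ that vanish on $S$ have no other common zero. Let $y'\in X\setminus S$. Since $2\mathbf t$ interpolates on $S$, the sections of $\OO(2\mathbf t)$ are spanned by sections that vanish at all points of $S$ except possibly one. One of these is nonzero at $y'$. Multiply it by a section of $\OO(\mathbf t)$ that vanishes at the exceptional point but not at $y'$. This proves the claim.

Hence $e-1$ general sections of $\OO(3\mathbf t)$ through $S$ cut $Y$ in a union of irreducible curves that contains $S_0$. By B\'ezout's theorem and \eqref{eq:degY}, the degrees of these curves with respect to $\OO(3\mathbf t)$ add up to at most $\Omega|S_0|$. So one of them satisfies \eqref{eq:simple}. This completes the proof of Theorem~\ref{thm:two}. \qed

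\appendix

\section{Proof of Lemma 1}\label{app:dem}

We use the Kawamata--Viehweg vanishing theorem \cite[Theorem~4.3.1]{Laz}: if $D$ is a nef and big divisor on a smooth complex projective variety with canonical divisor $\mathcal K$, then $H^1(\mathcal K+D)=0$.

Let $X=(\PP^1)^r$, and let $A$ be a divisor of multidegree $(t_1+2,\dots,t_r+2)$. Then $\mathcal K_X+A$ has multidegree $\mathbf t$. Let $\pi:X'\to X$ be the blow-up of $S$, with exceptional divisor $E$. The divisor $\pi^*A-(r+1)E$ is positive on curves inside $E$. It is nonnegative on the strict transform of every curve in $X$, by the hypothesis and because $r+1\le\Lambda$. So it is nef. Therefore
\[
D=\pi^*A-rE=\frac1{r+1}\,\pi^*A+\frac r{r+1}\big(\pi^*A-(r+1)E\big)
\]
is nef and big. Since $\mathcal K_{X'}=\pi^*\mathcal K_X+(r-1)E$, we get $H^1\big(X',\pi^*\OO(\mathbf t)(-E)\big)=0$. Thus every section of $\pi^*\OO(\mathbf t)$ on $E$ extends to $X'$, which says that $\mathbf t$ interpolates on $S$. \qed

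\section{Proof of Lemma 2}\label{app:cut}

Let $V\subseteq\C^Z$. Choose $P\subseteq Z$ such that restriction $V\to\C^P$ is bijective. Then $V$ is the graph of a matrix $T$ with columns indexed by $P$ and rows indexed by $Z\setminus P$, and
\begin{equation}\label{eq:rank}
\partial_V(g)=\operatorname{rank}\big[(g(z)-g(z'))\,T_{zz'}\big]_{z\in Z\setminus P,\ z'\in P}.
\end{equation}
In particular, the maximum that defines $\rho_\ell(V)$ is attained on a nonempty Zariski open subset of $W_\ell$.

We first prove, by induction on $n=|Z|\ge1$, that
\begin{equation}\label{eq:induct}
B(V)\ge2\gamma\Big(\partial_V(g)-\frac{n\log_2n}{4\Lambda}\Big)\qquad\text{for all }V\subseteq\C^Z,\ g\in\C^Z.
\end{equation}
If $n=1$, then $\partial_V(g)=0$. If $n\ge2$ and $V$ is well connected, use the hypothesis and $\partial_V(g)\le n$.

Otherwise there is a set $Y$ with $1\le n_1=|Y|\le n_2=n-|Y|$ and $\lambda=\partial_V(1_Y)<n_1/(8\Lambda)$. Let
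\[
V_1=1_YV\subseteq\C^Y,\qquad V_2=\{v\in V:1_Yv=0\}\subseteq\C^{Z\setminus Y}.
\]
Then $\dim V=\dim V_1+\dim V_2$. For any $u$, restriction to $Y$ maps $V+uV$ onto $V_1+uV_1$, and its kernel contains $V_2+uV_2$. So $\partial_V(u)\ge\partial_{V_1}(u)+\partial_{V_2}(u)$. Taking a general $u\in W_\ell$ and summing over $\ell$ gives
\[
B(V)\ge B(V_1)+B(V_2).
\]
The space $V^+=V+1_YV$ contains $V$ and $V^*=V_1\oplus V_2$, each with codimension $\lambda$. Hence
\[
\dim(V+gV)\le\dim(V^++gV^+)\le\dim(V^*+gV^*)+2\lambda,
\]
that is, $\partial_V(g)\le\partial_{V_1}(g)+\partial_{V_2}(g)+2\lambda$. Now \eqref{eq:induct} follows from the induction hypothesis, because $2\lambda<n_1/(4\Lambda)$ and $n_1+n_1\log_2n_1+n_2\log_2n_2\le n\log_2n$.

Finally, let $V\subseteq\C^{[K]}$ and $d=\partial_V(g)\ge1$. Choose a nonsingular $d\times d$ submatrix in \eqref{eq:rank}. The graph $V'$ of the corresponding submatrix of $T$ is a space of functions on $2d$ labels. By \eqref{eq:rank}, $\partial_{V'}(g)=d$ and $B(V')\le B(V)$. Since $\log_2(2d)\le\Lambda$, inequality \eqref{eq:induct} gives $B(V')\ge2\gamma(d-d/2)=\gamma d$. \qed

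\section{Proof of Lemma 3}\label{app:plu}

Let $Y=\operatorname{supp}h$. Then $\dim hV=\dim1_YV$. Every element of $V\cap hV$ is supported on $Y$, so it lies in $V\cap1_YV$. Since $\partial_V(h)=\dim hV-\dim(V\cap hV)$, and likewise for $1_Y$, the first inequality follows.

For the second we adapt Petridis's argument \cite{Pet}. Let $U_i=\operatorname{span}(1,g_i,\dots,g_i^{t_i})$ and $U=U_1\cdots U_r$, so that $h\in U$. For a subspace $T\subseteq\C^Z$ define
\[
F(T)=\sum_{i=1}^r(\dim TU_i-\dim T),\qquad G(T)=H\,F(T)-\dim T .
\]
In the chain $V\subseteq V+g_iV\subseteq V+g_iV+g_i^2V\subseteq\cdots$, multiplication by $g_i$ maps each successive quotient onto the next. Hence $F(V)\le\sum_it_i\partial_V(g_i)$, and it suffices to prove $\partial_V(h)\le2HF(V)$.

We have $(T+T')U_i=TU_i+T'U_i$ and $(T\cap T')U_i\subseteq TU_i\cap T'U_i$. Therefore
\[
G(T+T')+G(T\cap T')\le G(T)+G(T').
\]
Also $G(uT)=G(T)$ for every invertible $u\in\C^Z$. Let $T_0$ minimize $G$ among the subspaces of $V$. For any $T$ and any invertible $u$, minimality gives $G(T\cap uT_0)=G(u^{-1}T\cap T_0)\ge G(T_0)$. It follows that $G(T+uT_0)\le G(T)$.

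A subspace $A$ that contains $1$ is spanned by $1$ and other invertible elements. Adding the corresponding multiples of $T_0$ one at a time gives $G(T_0A)\le G(T_0)$. Equivalently,
\[
H\,F(T_0A)\le y(A),\qquad\text{where }y(A)=H\,F(T_0)+\dim T_0A-\dim T_0 .
\]

Start from $A=\C1$ and multiply by the factors $U_i$ one at a time. When $j$ factors remain, one of them increases $\dim T_0A$ by at most $F(T_0A)/j$. Choosing that factor multiplies $y$ by at most $1+1/(Hj)$. Since $\sum_{j\le r}1/j\le H$, we end with $y(U)\le3\,y(\C1)$. Thus $\dim T_0U-\dim T_0\le2HF(T_0)$.

The inequality $G(T_0)\le G(V)$ reads $\dim V-\dim T_0\le H(F(V)-F(T_0))$, and in particular $F(T_0)\le F(V)$. The space $V+hV$ is contained in the sum of $V$, of $T_0U$, and of $h$ times a complement of $T_0$ in $V$. So
\[
\partial_V(h)\le(\dim T_0U-\dim T_0)+(\dim V-\dim T_0)\le H\big(F(T_0)+F(V)\big)\le2HF(V).
\]
This proves the lemma. \qed

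\section{Proof of Lemma 4}\label{app:poles}

Let $O$ be the open set. For every $u\in W_\ell$ the open sets $O$ and $u-O$ meet, so $u$ is a sum of two elements of $O$. Hence $u$ is fitted on $Q'$ by a function $\tilde u$ of degree at most $2D$. By Remark~\ref{rem:fit}, a function of degree at most $6D$ that fits $0$ on $Q'$ vanishes identically. It follows that $\tilde u$ is unique, that $u\mapsto\tilde u$ is linear, and that $\tilde1=1$.

Let $\Delta$ be the smallest effective divisor that bounds the poles of all the functions $\tilde u$. Outside finitely many proper subspaces of $W_\ell$, the polar divisor of $\tilde u$ equals $\Delta$. Some such $u$ lies in $O$, so $\deg\Delta\le D$. Let $u_m(k)=f_{k\ell m}$. Since $\sum_mu_m=1$, the tuple $(\tilde u_1,\dots,\tilde u_M)$ is a response map. It has degree at most $D$ and fits variable $\ell$ on $Q'$. \qed

\end{document}
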